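# Domain Generalization without Alignment in Goal-conditioned Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned agents usually act on a latent code of their observation, and the code of a state can change with the environment. Han et al. address this with *perfect alignment*, which gives each state one code in all environments. We ask whether alignment is necessary. It appears to be, since a memoryless policy cannot tell apart two environments in which the same input calls for opposite actions. We show that this intuition fails for fully actuated reaching tasks in dimension at least two. For every compact family of smooth invertible encoders, as the control step shrinks, memoryless latent policies attain the same worst-case return as policies with unlimited memory. In particular, for analytic dynamics and encoders, one memoryless policy is near-optimal on the whole family, however misaligned it is. For point-mass reaching in finitely many environments we obtain an exact criterion. Regret vanishes unless two environments are aligned on an open set of codes without being aligned everywhere.

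## 1 Introduction

A deployed Reinforcement Learning (RL) agent meets backgrounds, lighting and viewpoints that it never saw in training. Han et al. [1] model this with Goal-conditioned Block MDPs (GBMDPs), whose environments share states and dynamics but render them differently. Their policies are memoryless functions of two latent codes, one for the observation and one for the goal. They give a generalization bound that is reduced by a perfectly aligned encoder, and a method for learning such an encoder.

This leaves the converse open: **how much alignment does a latent policy need in order to work in every environment?**

Suppose the encoder outputs $s$ in one environment and $-s$ in another. At every input, the optimal actions of the two environments are opposite. In supervised learning, such a conflict forces a large joint error [2, 3]. In RL, the usual remedy is memory, which lets the agent infer its environment [4]. The policies of [1] have no memory, no clock and no environment index.

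However, a policy influences which inputs it will receive, so it can store information in its own position. The difficulty is that writing to the position requires knowing how actions move the code, and misalignment hides exactly this. We overcome that difficulty. Our contributions are:

1. We prove that memory has no value in the small-step limit, for every compact family of smooth invertible encoders (Proposition 1).
2. We show that regret vanishes on all analytic families. For finite families with point-mass dynamics, *partial alignment* is the only obstruction (Proposition 2).
3. We show that alignment is forced once the policies must keep a fixed modulus of continuity. With point-mass dynamics, vanishing regret then requires the encoders to agree up to dilation and translation of the state (Proposition 3).

## 2 Problem Formulation

States and goals lie in $\mathbb R^d$ with $d\ge2$, and the action space $\mathcal A$ is the closed unit ball. In one step, the state follows
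$$\dot s=F(s)\,a_t$$
for time $h$. The matrix field $F$ is $C^1$, Lipschitz and invertible, with $F$ and $F^{-1}$ bounded. The case $F=I$ is *point-mass reaching*, $s_{t+1}=s_t+ha_t$. We write $\mathrm{dist}(s,g)$ for the infimal travel time from $s$ to $g$ under controls in $\mathcal A$.

The pair $(s_0,g)$ has a continuous positive density. We use a smoothed form of the discounted goal density of [1]:
$$J_h^e(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,R(\mathrm{dist}(s_t,g)),\qquad \gamma=\exp(-h).$$
Here $R:[0,\infty)\to[0,1]$ is continuous and strictly decreasing. As $h\to0$, the physical task stays fixed and is controlled at a higher frequency. Let $J_h^*$ be the optimal return with access to $(s_t,g)$.

Environment $e\in\mathcal E$ renders $s$ as $x^e(s)$, and the encoder $\Phi$ produces the code
$$\sigma_e(s)=\Phi(x^e(s))\in\mathbb R^d.$$
We make three standing assumptions.

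- Each $\sigma_e$ is a $C^1$ diffeomorphism of $\mathbb R^d$, with inverse $\tau_e$.
- The derivatives of $\sigma_e$ and $\tau_e$ are uniformly bounded.
- $\mathcal E$ is a compact metric space, and $\sigma_e(s)$ and $D\sigma_e(s)$ are continuous in $(e,s)$.

Thus the encoder loses nothing within an environment, but a code may stand for unrelated states in different environments. Perfect alignment is the case in which all $\sigma_e$ coincide.

The code $z=\sigma_e(s)$ obeys
$$\dot z=B_e(z)\,a,\qquad B_e(\sigma_e(s))=D\sigma_e(s)F(s),$$
and $B_e(z)$ is continuous in $(e,z)$. Fix $K\ge1$ bounding the norms of $F^{\pm1}$, $B_e^{\pm1}$, $D\sigma_e$ and $D\tau_e$.

The agent sees $z_t=\sigma_e(s_t)$ and the goal code $y=\sigma_e(g)$. It sees neither $e$ nor the reward. A *memoryless* policy draws $a_t\sim w(z_t,y)$, as in the class $\Pi_\Phi$ of [1]. A *history-dependent* policy $\pi$ may also use all past codes and actions. All policies are Borel. The best worst-case returns are
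$$V_h=\sup_w\inf_e J^e_h(w),\qquad U_h=\sup_\pi\inf_e J_h^e(\pi),$$
so that $V_h\le U_h\le J_h^*$. A policy may depend on the family $\mathcal E$. It is evaluated on its first episode in an arbitrary member.

## 3 Method

We first state the theory and then describe the policy behind it.

### 3.1 Domain Generalization Theory without Alignment

**Proposition 1 (Informal).** *Memoryless policies are asymptotically as good as history-dependent ones:*
$$\lim_{h\to0}V_h=\lim_{h\to0}U_h .$$

Conflicting actions at a shared code therefore cost nothing in themselves. What matters is whether an agent with memory could work out its environment in time. The following notion describes when it cannot.

**Definition 1 (Partial Alignment).** Environments $e,e'$ are *aligned on* a set of codes if $B_e=B_{e'}$ there. They are *partially aligned* if they are aligned on some nonempty open set but not on all of $\mathbb R^d$.

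When $F=I$, alignment on a ball means that $\tau_e-\tau_{e'}$ is constant on that ball.

**Proposition 2 (Informal).** *The worst-case regret $J_h^*-V_h$ vanishes if the dynamics and encoders are analytic. For point-mass reaching with finite $\mathcal E$, it vanishes if and only if no two environments are partially aligned.*

These policies vary on the scale of a single step. Such increasingly fine structure cannot be avoided.

**Proposition 3 (Informal).** *For point-mass reaching, policies with a fixed modulus of continuity away from the goal can have vanishing regret if and only if all encoders agree up to dilation and translation of the state.*

Appendix C gives the formal statements and proofs.

### 3.2 Storing Memory in the State

We place small disjoint balls, called *stones*, in the latent space. Each stone carries a target $c^+$ and a matrix label $\hat B$. On a stone, the policy plays the *aimed action*
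$$a=\hat B^{-1}(c^+-z)/h .$$
If $\hat B$ is close to $B_e(z)$, the agent lands on the next stone. Its offset from the centre of that stone measures the error of $\hat B$. Sending different parts of the stone to different successors records the measurement.

We arrange the stones along a finite tree. The agent's branch then stores both its history and a current estimate of $B_e$. Branches may cross, because their stones can be interleaved at a crossing. This is why two dimensions suffice.

### 3.3 Calibration without Memory

The agent must first reach a root with a correct label. Away from the stones it plays the *search action*, which is uniform on $\mathcal A$.

We scatter short *ramps* throughout the latent space, one kind for each matrix in a finite list of guesses. A ramp begins with a wide mouth, narrows, and ends in a gate. The gate has $d$ steps, one along each coordinate, of rapidly increasing lengths. An agent with a wrong guess can neither pass these steps nor jump over them.

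The gate and the roads behind it are so thin that a search step is unlikely to land on them. With high probability, the agent therefore reaches a road only after its guess has been verified. The road then carries it to a nearby root.

## 4 Examples

We illustrate the results for point-mass reaching. We report no experiments.

### 4.1 Complete Misalignment

Let $\mathcal E$ consist of all encoders $\sigma(s)=As+b$ with $\|A^{\pm1}\|\le K_0$ and $|b|\le K_0$. By Proposition 2, for small $h$ a single memoryless policy is near-optimal for all of them. The same holds if we add a tanh network of fixed architecture, with bounded weights and Lipschitz constant at most $1/(2K_0)$.

This family contains $s$ and $-s$. At any input with $z\ne y$, the total variation distances from $w(z,y)$ to their two optimal actions sum to at least one. The bounds of [1] control regret through this distance, so they cannot detect the generalization found here.

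### 4.2 Partial Alignment

Let $\sigma_1$ be the identity, and let $\sigma_2\neq\sigma_1$ differ from it only inside a small ball. This pair is partially aligned, so its regret stays bounded away from zero even with memory.

Destroying the alignment removes the regret. In any finite family, replace $\sigma_e(s)$ by $\sigma_e(s/c_e)$ with $c_e>0$. For each pair $e,e'$, the sets $\{D\tau_e=c\,D\tau_{e'}\}$ are disjoint for different $c$, so only countably many have interior. For almost every choice of the $c_e$, no pair is partially aligned and the regret vanishes.

## 5 Related Work

**Invariance and transfer in RL.** Invariant representations for Block MDPs are studied in [6]. Perfect alignment is introduced in [1] as a route to goal-conditioned generalization. Mahajan et al. [7] learn to undo a transformation of the observations from rollouts in the target environment, with guarantees in the linear case. Our policies need no target data. Memoryless policies can be far from optimal under partial observability [5], including the kind caused by an unknown test environment [4]. Proposition 1 gives a class of such problems in which the gap closes.

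**The state as memory.** Storing information in the world is an established idea [8], and feedforward agents have been seen to learn it [9]. The closest construction is the TuringMobile of Di Luna et al. [10], whose oblivious robots store real numbers in their relative positions. Those robots can move toward any point they choose. Our agent does not initially know in which direction an action moves it.

**Control with unknown input directions.** Classical solutions use an internal state [11, 12], switching among a list of controllers [13], or a clock [14]. Our list of guesses follows the switching idea, and our label update is a finite version of online Jacobian estimation [15]. Ho-Mock-Qai and Dayawansa [16] obtain simultaneous, non-asymptotic stability of countable families by static feedback. We know of no earlier result in which a time-invariant memoryless controller matches the optimal adaptive return over such a family of plants.

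## 6 Conclusion

For fully actuated reaching, memoryless latent policies do not need perfect alignment. They match policies with memory, and they solve every compact analytic family with vanishing regret. High return in all environments therefore does not certify that an encoder is aligned, unless the policy is also kept smooth.

The results are asymptotic in $h$, and we prove no rate. They assume static environmental factors and equal state and latent dimensions. They show that the policies exist. Whether RL training finds them, and whether the results extend to underactuated tasks, remain open.

## Appendix A Notation

We write $u_1,\dots,u_d$ for the standard basis and set $\bar u=(u_1+\dots+u_d)/\sqrt d$. The letter $C$ denotes constants depending only on $d$ and $K$.

A *program* with step $H$ and length $m$ is a sequence of continuous $\mathcal A$-valued maps $f_0,\dots,f_{m-1}$. It plays $f_k(z_0,\dots,z_k,y)$ at step $k$ of the problem with step $H$. Its state path in continuous time is $\bar s(r)$, $0\le r\le mH$.

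The construction takes as input an accuracy $\epsilon$ and a probability distribution on finitely many programs with common $H$ and $m$. Fix a closed cube $\Omega$ that, with probability at least $1-\epsilon$, contains $\sigma_e(s_0)$ and $\sigma_e(g)$ for all $e$. Runs that start in $\Omega$ and last time at most $mH+1$ stay in a compact set. All moduli of continuity refer to a fixed compact neighbourhood of that set.

The following constants are chosen in order. Each is sufficiently small in terms of the input and the earlier ones.

| Symbol | Role and conventions |
|---|---|
| $\alpha$ | Accuracy with which a program is imitated |
| $\beta$ | Freedom in placing tree stones, in units of $h$ |
| $\theta$ | Accuracy of labels. Set $\theta_0=\theta/(30dK^2)$ |
| $\kappa$ | Road step in units of $h$, with $1/\kappa\in\mathbb N$. Set $\Lambda=200dK^2$, $\ell=\kappa\Lambda^{-d-1}$, $\nu=\theta_0\ell$ |
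| $\Delta=H/n$ | Duration of a round. Each $B_e$ varies by at most $\theta/(40dK)$ over distance $10K\Delta$ |
| $\zeta$ | Side of the half-open cubes $Q$ that tile $\Omega$ |
| $h$ | Control step. All $o(1)$ terms refer to $h\to0$ and are uniform in $e$ |

## Appendix B Algorithm

Partition $\Omega$ into finitely many goal cells of diameter at most $\alpha$. For each cell we fix a point $\hat y$ in it and build a separate system of stones.

> **Algorithm 1: the policy $w(z,y)$.**
> 1. Replace $z$ by a uniform random point within distance $\nu h/4$ of it.
> 2. Use the stones of the goal cell containing $y$, or no stones if $y\notin\Omega$.
> 3. If $z$ is on no stone, play the search action. If $z$ is on a trial stone (B.3), play the search action with probability $q$.
> 4. Otherwise play the aimed action, projected onto $\mathcal A$.

Step 1 alone gives
$$D_{\rm TV}\big(w(z,y),w(z',y)\big)\le \frac{2d}{\nu h}\,|z-z'| .\tag{1}$$

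Until the end of Lemma 3, $z$ and $z^+$ denote consecutive *perturbed* codes. For small $h$,
$$|z^+-z-hB_e(z)a|\le\nu h.\tag{2}$$
Define the *label error* $D=B_e(z)\hat B^{-1}-I$. An aimed action that needs no projection satisfies
$$|z^+-c^+-D(c^+-z)|\le\nu h.\tag{3}$$

Choose guesses $B^1,\dots,B^M$ in the compact set $\{B:\|B^{\pm1}\|\le K\}$ such that every $B$ in this set has $\|B(B^j)^{-1}-I\|\le\theta_0/2$ for some $j$.

*Net $j$* has vertex set $h(M\mathbb Z^d+(j,\dots,j))$ and consists of the axis-parallel lines through these vertices. All nets lie in the union $\Sigma$ of the axis-parallel lines through $h\mathbb Z^d$. Distinct nets meet only at points of $h\mathbb Z^d$ that are vertices of neither.

### B.1 Trees

For each cube $Q$ and each $j$, we draw a finite tree of segments rooted in the interior of $Q$. The root has one branch for each program, with initial label $B^j$. A branch consists of $m$ blocks of $n$ rounds. Each round has three parts.

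- **Sensing.** There are $d$ consecutive edges. The displacement of the $i$-th differs from $\zeta u_i$ by less than $\beta\zeta$. At its end, the branch splits according to a *reading* $\rho_i$. The possible readings are representatives of the cells of a fixed finite Borel partition of the ball of radius $12K^2$. The cells have diameter at most $1/(40d)$.
- **Update.** Let $\hat D=\theta[\rho_1\cdots\rho_d]$, and replace the label $\hat B$ by $(I+\hat D)\hat B$. Delete the branch unless the new label satisfies $\|\hat B^{\pm1}\|\le2K$.
- **Travel.** In block $k$, let $x_0,\dots,x_k$ be the nodes at which blocks $0,\dots,k$ began. Choose $a'$ within $\alpha$ of $f_k(x_0,\dots,x_k,\hat y)$, with $\alpha\le|a'|\le1-\alpha$. Add an edge whose displacement is within $\zeta$ of $\Delta\hat Ba'$.

Each node may be chosen in an open set. Since $d\ge2$, we can choose the nodes successively off finitely many lines so that no node lies on a non-incident edge, no edges overlap, and no three edges meet except at a node. Then every point lies on at most $C_*$ edges of the forest. The constant $C_*$ depends only on $d$, $K$ and the number of programs.

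So far the forest does not depend on $h$. Now move each root to the nearest vertex of its net. For small $h$, every ball of radius $h$ meets at most $C_*$ edges. Otherwise, letting $h\to0$ would give $C_*+1$ original edges with a common point.

Put $\lambda=h/(4K)$. Cut each sensing edge into $\lceil\zeta/\lambda\rceil$ equal steps and each travel edge into $\lceil\Delta/h\rceil$ equal steps. All these steps are longer than $\alpha h/(5K)>6\beta h$.

At each subdivision point, including the nodes, place a stone of radius $3K\theta h$. We require its centre to be within $\beta h$ of that point, more than $7K\theta h$ from all other such centres, and more than $4K\theta h$ from $\Sigma$. This can be done greedily. At most $C_*$ subdivision points lie within $3\beta h$ of a given one, so the forbidden fraction of the available ball is at most
$$C_*(7K\theta/\beta)^d+C(\theta/\beta)^{d-1}<1 .$$

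Each stone targets the next centre and uses the label of the outgoing edge. A root stone chooses its branch according to the input distribution. The last stone of a sensing edge, with centre $c$, chooses the reading whose cell contains $(z-c)/(\theta\lambda)$. Where there is no successor, the action is $0$.

### B.2 Roads

For each $(Q,j)$, take a shortest-path spanning tree of the grid formed by the vertices of net $j$ in $Q$, oriented toward the root. On its edges, place stones of radius $4\theta\kappa h$ and label $B^j$ at the points of $\kappa h\mathbb Z^d$, skipping the points where two nets meet. Each stone targets the next one, at distance $\kappa h$ or $2\kappa h$. The last one targets the root stone of B.1.

### B.3 Ramps

Attach a ramp with label $B^j$ to each road vertex $v$ of net $j$ that is more than $10h$ from all tree edges. **Lengths here and in the proof of Lemma 1 are in units of $h$.** The centres of the ramp, each targeting the next, are as follows.

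1. Start at $v+0.3\bar u$ and move in direction $-\bar u$ with step lengths $\max(2^{-k}/\Lambda,\ell)$, $k=0,1,\dots$. Stop on passing $v+0.2\bar u$, and call the last centre $c_0$. The stones of this part with outgoing step longer than $\ell$ form the *mouth*.
2. The *gate* has centres $c_i=c_{i-1}-\ell\Lambda^iu_i$ for $i=1,\dots,d$.
3. Go straight from $c_d$ to the road stone at $v$, in equal steps of length in $[\kappa,2\kappa]$.

The first stone has radius $4\theta_0/\Lambda$. Each later stone up to $c_d$ has radius $4\theta_0$ times its incoming step. The remaining stones have radius $4\theta\kappa$.

The stones before $c_d$ are *trial stones*. The other ramp stones and the road stones are *safe*. We set $q=1/(2n_*)$, where $n_*$ is the number of trial stones in one ramp.

Call $-\langle z,\bar u\rangle$ the *progress* of a point $z$. A ramp step of length $l$ increases progress by at least $l/\sqrt d$, and both of its stones have radius at most $8\theta l$. Hence the stones of a ramp are disjoint and ordered by progress. Ramp centres other than $v$ are at least $\kappa/2$ from $\Sigma$. Trial stones are more than $0.1$ from all stones outside their ramp, and distinct ramps are more than $1/2$ apart. Together with B.1 and B.2, this shows that all stones of a system are disjoint.

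## Appendix C Proofs and Discussions

### C.1 Proof of Proposition 1

Lemmas 1–3 show that Algorithm 1 imitates its input programs. Lemma 4 shows that programs suffice.

**Lemma 1.**
*(i) If $\|D\|\le\theta_0$ on a ramp, every aimed step from one of its trial stones lands on the next stone.*
*(ii) Suppose consecutive aimed steps lead from a mouth to a safe stone. Then the first safe stone reached is the stone $c_d$ of the same ramp, and $\|D\|\le\theta/2$ there.*

*Proof.* Consider a trial stone with outgoing step $l$, so that $\ell\le l\le1/\Lambda$. On it $|c^+-z|\le1.1\,l$, and the aimed action needs no projection.

If $\|D\|\le\theta_0$, then (3) bounds the landing error by $1.1\theta_0l+\nu\le4\theta_0l$. This proves (i).

For (ii), note that $\|B_e(z)\hat B^{-1}\|\le K^2$ whatever the guess. So an aimed step lands within $3K^2l$ of the centre it left. In particular, it cannot reach a stone outside the ramp. A step from the mouth lands within $(2+3K^2)/\Lambda<0.02$ of the first centre, so it cannot reach the gate.

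Fix $i\in\{1,\dots,d\}$ and consider the first step that lands on $c_i$ or a later stone. On all those stones, progress exceeds that of the centre $c_{i-1}$ by at least $\ell\Lambda^i/(2\sqrt d)$. A non-mouth stone before $c_{i-1}$ has outgoing step at most $\ell\Lambda^{i-1}$, and
$$3K^2\ell\Lambda^{i-1}<\ell\Lambda^i/(2\sqrt d).$$
The step therefore starts on $c_{i-1}$. The ramp step after $c_i$ has length at least $\ell\Lambda^{i+1}$, so the same inequality with $i+1$ rules out landing beyond $c_i$. Thus the agent steps from the stone $c_{i-1}$ to the stone $c_i$.

For this step, put $l=\ell\Lambda^i$. Then $|c^+-z+lu_i|\le4\theta_0l$, and (3) gives $|D(c^+-z)|\le5\theta_0l$. Since $\|D\|\le2K^2$, we obtain $|Du_i|\le13K^2\theta_0$. Finally, $D$ varies by $o(1)$ on a ramp, so
$$\|D\|\le13dK^2\theta_0+o(1)\le\theta/2 .\qquad\square$$

**Lemma 2.** *In every environment, the following holds with probability at least $1-6\epsilon$. The initial and goal codes lie in $\Omega$. Within $h^{-1/4}$ steps, and before touching any tree stone, the agent reaches the stone $c_d$ of a ramp with $\|D\|\le\theta/2$.*

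*Proof.* **The start.** Each $\tau_e$ is $K$-Lipschitz and $s_0$ has a density. So sets of small volume have uniformly small probability of containing the initial code, perturbed or not.

Every non-mouth stone of a ramp or road lies within $2\kappa h$ of $\Sigma$ or of a ramp axis $[v,v+0.3h\bar u]$. These stones have total volume at most $C\kappa^{d-1}\mathrm{vol}(\Omega)$ in each system, and the number of systems was fixed before $\kappa$. The $\sqrt h$-neighbourhood of all tree edges and cube boundaries has volume $o(1)$. So with probability at least $1-3\epsilon$, both codes lie in $\Omega$ and the agent starts outside both of these sets.

Assume this event. In $2h^{-1/4}$ steps the code moves by $O(h^{3/4})$. During that time the agent stays far from all tree stones, all nearby ramps are present, and $B_e$ varies by $o(1)$. Hence some guess $j$ satisfies $\|D\|\le\theta_0$ on all nearby ramps of net $j$.

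**One search step.** Measure lengths in units of $h$. By (2), a search step from $z$ lands within $\nu$ of a uniform point of the ellipsoid $z+B_e(z)\mathcal A$. This ellipsoid lies between the balls of radii $1/K$ and $K$ about $z$. So the step lands on a non-mouth stone with probability at most $C\kappa^{d-1}$.

**Finding a correct ramp.** The first centre of some ramp of net $j$ lies within $M\sqrt d+1$ of $z$. Join $z$ to it by at most $n_1=CM$ waypoints, spaced at most $1/(4K)$ apart.

All nearby stones, enlarged by $\nu$, lie within $\theta$ of $\Sigma$ or a ramp axis. They therefore fill at most half of any ball of radius $1/(10K)$. From within $1/(5K)$ of one waypoint, a search step has probability at least $1/C$ of landing off all stones and within $1/(5K)$ of the next. At the last waypoint, we instead ask it to land on the first stone of the ramp. This has probability at least $\theta_0^d/C$. By Lemma 1(i), the agent then reaches $c_d$ without another search step with probability at least $(1-q)^{n_*}\ge1/2$.

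So from any search step, the agent reaches a safe stone using at most $n_1$ search steps with probability at least some $p>0$. The numbers $p$ and $n_1$ depend only on $d$, $K$ and $\theta$. In particular, they do not depend on $\kappa$.

**Conclusion.** Let $T$ be the first time on a safe stone, and let $N$ count the search steps before $\min(T,h^{-1/4})$. Then $\Pr(N>kn_1)\le(1-p)^k$. Choose $n_0$, independent of $\kappa$, with $\Pr(N>n_0)\le\epsilon$.

For small $\kappa$, the probability that one of the first $n_0$ of these search steps lands on a non-mouth stone is at most $n_0C\kappa^{d-1}\le\epsilon$. Before time $\min(T,h^{-1/4})$, every step is a search step with conditional probability at least $q$. Therefore
$$\Pr(T>h^{-1/4},\,N\le n_0)=o(1)\le\epsilon .$$

Outside these three events, $T\le h^{-1/4}$ and the run of aimed steps that ends at time $T$ begins in a mouth. Lemma 1(ii) completes the proof. $\square$

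**Lemma 3.** *In every environment, the run of Algorithm 1 can be coupled with a program drawn from the input distribution, independently of $(s_0,g)$, so that with probability at least $1-6\epsilon$,*
$$|s_t-\bar s(th)|\le\epsilon\qquad\text{for all }t\le mH/h .$$

*Proof.* Draw the program in advance and use it at the first visit to a root stone. We work on the event of Lemma 2.

**Roads.** The rest of the ramp, the road and the first $d$ sensing edges lie within $10K\Delta$ of $c_d$. So $\|D\|\le\theta$ on them. By (3), a step on the ramp or road has landing error at most $3\theta\kappa h+\nu h\le4\theta\kappa h$. The step to the root stone has error at most $2\theta\beta h+\nu h\le3K\theta h$. None of these actions needs projection. The agent thus reaches the root stone by time $d\zeta/\kappa+o(1)$.

**Tree steps.** By the placement of the stones, and since $\zeta\le\beta\Delta/2$,
$$|c^+-z-\lambda u_i|\le4\beta h\quad\text{on the $i$-th sensing edge},$$
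$$|c^+-z-h\hat Ba'|\le4\beta h\quad\text{on a travel edge}.$$
In the first case the aimed action has norm at most $1/2+8K\beta$. In the second it is within $8K\beta\le\alpha$ of $a'$. So no projection occurs, and $|c^+-z|\le2Kh$. While $\|D\|\le\theta$, the landing error is at most $3K\theta h$ and the agent stays on its branch.

**The labels stay accurate.** Assume $\|D\|\le\theta$ during the sensing part of a round. Applying (3) to the last step of the $i$-th edge gives
$$|\theta\rho_i-Du_i|\le\frac{\theta}{40d}+16K\beta\theta+4K\nu\le\frac{\theta}{20d}.$$
By the choice of $\Delta$, the error $D$ of the old label varies by at most $\theta/(20d)$ over this round and the next sensing part. So $\|D-\hat D\|\le\theta/10$ throughout. The new label has error
$$(I+D)(I+\hat D)^{-1}-I=(D-\hat D)(I+\hat D)^{-1},$$
whose norm is at most $\theta/5$. It follows that the new label satisfies $\|\hat B^{\pm1}\|\le2K$, so its branch was not deleted. By induction, the agent completes all $mn$ rounds.

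**Comparison with the program.** The total time spent on entry, roads, sensing and rounding is at most
$$d\zeta/\kappa+4Kdmn\zeta+o(1)\le\alpha .$$
After deleting this time, the actions form $m$ blocks of duration $H$. In block $k$ they lie within $2\alpha$ of $f_k(x_0,\dots,x_k,\hat y)$. Each $x_i$ is within $\alpha$ of the true code at the start of block $i$, and $|\hat y-y|\le\alpha$.

The field $F$ is bounded and Lipschitz, the $\sigma_e$ are uniformly Lipschitz, and the finitely many maps $f_k$ are uniformly continuous on compact sets. Gronwall's inequality and induction on $k$ now bound $\max_t|s_t-\bar s(th)|$ by a quantity that tends to zero with $\alpha$. This bound is uniform in $e$, in the initial and goal codes in $\Omega$, and in all later constants. We choose $\alpha$ to make it at most $\epsilon$. $\square$

For a policy with step $H$ and continuous-time state path $\bar s$, define
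$$I^e=\mathbb E\int_0^{mH}\exp(-r)\,R(\mathrm{dist}(\bar s(r),g))\,dr .$$

**Lemma 4.** *Suppose a history-dependent policy with step $H$ has $I^e\ge v$ for all $e$. Then for every $\delta>0$, some mixture of finitely many programs has $I^e>v-\delta$ for all $e$.*

*Proof.* Fix a Borel probability measure $\mu$ on $\mathcal E$. By fixing the random seed of the policy, we obtain Borel maps $f_0,\dots,f_{m-1}$ with $\int I^e\,d\mu>v-\delta/2$.

We make these maps continuous in the order $k=m-1,\dots,0$. Once the later maps are continuous, the return is a bounded continuous function of the action at step $k$. By Lusin's theorem, $f_k$ is a limit in probability of continuous $\mathcal A$-valued maps, under the law of its input when $e\sim\mu$. So each replacement costs arbitrarily little. We conclude that for every $\mu$, some program has $\int I^e\,d\mu>v-\delta$.

For each program, $e\mapsto I^e$ is continuous by dominated convergence. Suppose the convex hull of these functions misses the open convex set $\{\varphi\in C(\mathcal E):\varphi>v-\delta\}$. The Hahn–Banach and Riesz theorems then give a probability measure $\mu$ with $\int I^e\,d\mu\le v-\delta$ for every program. This is a contradiction. $\square$

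**Proposition 1 (Formal).** *As $h\to0$, $V_h$ and $U_h$ converge to the same limit $V$. For every $\delta>0$, there are $L$ and $h_0$ such that for each $h<h_0$, some memoryless policy $w$ satisfies*
$$\inf_eJ_h^e(w)\ge V-\delta,\qquad D_{\rm TV}\big(w(z,y),w(z',y)\big)\le\frac Lh\,|z-z'| .$$

*Proof.* The function $R$ is uniformly continuous, with some modulus $\omega$. For any policy with step $h$, the return $J_h^e$ differs from the corresponding discounted integral over $[0,\infty)$ by at most $\omega(h)$.

Let $V=\limsup_{h\to0}U_h$ and $\delta'=\delta/6$. Choose $H$ with $U_H\ge V-\delta'$ and $\omega(H)\le\delta'$. Choose $m$ with $\exp(-mH)\le\delta'$. Then some history-dependent policy with step $H$ has $I^e\ge V-4\delta'$ for all $e$. By Lemma 4, some finite mixture of programs has $I^e\ge V-5\delta'$ for all $e$.

Apply Lemma 3 to this mixture. Since $\mathrm{dist}(s,s')\le K|s-s'|$, for all small $h$ we obtain
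$$\inf_eJ^e_h(w)\ge V-5\delta'-6\epsilon-\omega(K\epsilon+h).$$
The right side is at least $V-\delta$ when $\epsilon$ and $h$ are small. The Lipschitz bound is (1). Thus $\liminf V_h\ge\limsup U_h$, and $V_h\le U_h$ completes the proof. $\square$

### C.2 Proof of Proposition 2

**Proposition 2 (Formal).** *We have $J_h^*-V_h\to0$ in each of the following cases:*

*(a) $F$ and all $\sigma_e$ are real-analytic;*

*(b) $\mathcal E$ is finite and no two environments are partially aligned.*

*Conversely:*

*(c) if $F=I$ and two environments are partially aligned, then $\liminf_{h\to0}(J_h^*-U_h)>0$.*

*Proof.* Every policy satisfies
$$\mathrm{dist}(s_t,g)\ge(\mathrm{dist}(s_0,g)-th)_+ .\tag{4}$$
By Proposition 1, it suffices for (a) and (b) to find history-dependent policies that come arbitrarily close to equality in (4), uniformly for $z_0,y$ in any given closed cube $\Omega$.

**Planning.** Fix a compact set $\Omega'$ that contains, in every environment, all paths of duration at most $K(\mathrm{diam}\,\Omega+2)+1$ starting within distance $1$ of $\Omega$. Suppose the agent is at $z_0$ and has selected $e'$ from a fixed countable set, with $\|B_e-B_{e'}\|\le\delta\le1$ on $\Omega'$.

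The agent rounds $z_0$ and $y$ to a finite $\delta$-net of $\Omega$. It takes a control $a(\cdot)$ that joins the rounded codes in environment $e'$, within time $\delta$ of the minimum. It plays the average of $a(\cdot)$ over each step, and plays $0$ afterwards.

In environment $e$, the planned code path is produced by the control $B_e^{-1}B_{e'}a$, which is within $K\delta$ of $a$. Exchanging the roles of $e$ and $e'$ shows that the planned duration is at most $\mathrm{dist}(s_0,g)+O(\delta)$. By Gronwall's inequality, the actual path stays within $O(\delta+h)$ of the planned one. So (4) holds with equality up to $O(\delta+h)$. It remains to find $e'$ and return to $z_0$ in arbitrarily little time.

**Probes.** For $\xi=(a,b)\in\mathbb R^{2d}$, let $P_e(z,\xi)$ be the code reached from $z$ by applying control $a$ for unit time and then control $b$ for unit time. By rescaling time, the agent can read $P_e(z,\xi)$ and retrace its path exactly, in time at most $2|a|+2|b|+4h$.

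Suppose $P_e(z,\cdot)=P_{e'}(z,\cdot)$ near $0$. Differentiating in $b$ at $b=0$ gives $B_e=B_{e'}$ at all points $P_e(z,(a,0))$ with $a$ small. By the inverse function theorem, these points fill a neighbourhood of $z$. So $e$ and $e'$ are aligned near $z$.

**Proof of (b).** For each pair with $B_e\not\equiv B_{e'}$, some rational probe of norm at most $h$ therefore gives different readings at $z_0$. The agent runs the first such probe, in a fixed enumeration, for every pair. This takes time $O(|\mathcal E|^2h)$. Any environment consistent with all readings has the true field $B_e$.

**Proof of (a).** Choose nonzero probes $\xi_1,\xi_2,\dots$ with $\sum_i|\xi_i|$ as small as desired, and with infinitely many on each line of a countable dense set of lines through $0$.

The map $P_e(z,\cdot)$ is analytic. So if $e$ and $e'$ give the same readings on all the $\xi_i$, they agree on each of these lines, and hence on all probes. They are then aligned near $z$. Since $B_e$ and $B_{e'}$ are analytic, they are aligned everywhere.

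The set of triples $(e,e',z)$ with $z\in\Omega$ and $\max_{\Omega'}\|B_e-B_{e'}\|\ge\delta$ is compact, and each triple is distinguished by some $\xi_i$. Hence there are $k$ and $\chi>0$ such that on this whole set,
$$\max_{i\le k}|P_e(z,\xi_i)-P_{e'}(z,\xi_i)|\ge\chi .$$
The agent runs the first $k$ probes. It then selects the first $e'$, in a countable dense subset of $\mathcal E$, that fits all readings with error less than $\chi$.

**Proof of (c).** When $F=I$, moving straight to the goal attains equality in (4). So the regret is a sum of nonnegative losses, one for each step.

Suppose $\tau_e-\tau_{e'}$ is constant on an open ball $O$ and takes a different value at some $y$. For $z\in O$, the vectors
$$v=\tau_e(y)-\tau_e(z),\qquad v'=\tau_{e'}(y)-\tau_{e'}(z)$$
differ by a fixed nonzero vector, while $v$ ranges over an open set. Since $d\ge2$, they are linearly independent for some $z$. They remain independent on a compact neighbourhood $W\subset O\times\mathbb R^d$ of this pair $(z,y)$.

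Choose $r_0>0$ smaller than $|v|$ and $|v'|$ on $W$, and so small that no run from $W$ leaves $O$ before time $r_0$. Given $(z_0,y)\in W$, equal actions produce equal codes in the two environments up to time $r_0$. So under any history-dependent policy, the displacement $x=s_t-s_0$ has the same law in both.

At time $r=th\in[r_0/2,r_0]$ we have $|x|\le r$, and the two losses sum to
$$\big[R(|v|-r)-R(|v-x|)\big]+\big[R(|v'|-r)-R(|v'-x|)\big].$$
This sum vanishes only if $x=rv/|v|=rv'/|v'|$, which is impossible. By compactness it is bounded below by a positive constant.

The density of $(z_0,y)$ is bounded below on $W$ in both environments. The total discount weight of these steps tends to $\exp(-r_0/2)-\exp(-r_0)>0$. So the sum of the two regrets is bounded below, uniformly over all policies and all small $h$. $\square$

### C.3 Proof of Proposition 3

**Proposition 3 (Formal).** *Let $F=I$. The following are equivalent.*

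*(i) There are memoryless policies $w_h$, whose mean actions are equicontinuous on compact subsets of $\{(z,y):z\ne y\}$, such that $J_h^*-J_h^e(w_h)\to0$ for every $e$.*

*(ii) For all $e,e'$, the map $\tau_{e'}\circ\sigma_e$ has the form $s\mapsto cs+b$ with $c>0$.*

*Proof.* Let $n_e(z,y)$ be the unit vector along $\tau_e(y)-\tau_e(z)$. Under (ii), it does not depend on $e$. Playing it for $z\ne y$, and $0$ for $z=y$, attains (4) up to an error of $h$. This proves (i).

Now assume (i). By the Arzelà–Ascoli theorem, the mean actions converge along a subsequence, locally uniformly on $\{z\ne y\}$, to a continuous map $\bar a$. We claim that $\bar a=n_e$ for every $e$.

Otherwise $\langle\bar a,n_e\rangle<1$ at some pair $(z,y)$. By convexity of the norm, one step decreases $|s_t-g|$ by at most $h\langle a_t,n_e(z_t,y)\rangle$. So there are $\eta,r_0>0$ and a compact neighbourhood of that pair, with $|s_0-g|>r_0$ on it, from which the lag
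$$X_t=|s_t-g|-|s_0-g|+th\in[0,2th]$$
has mean at least $\eta th$ whenever $th\le r_0$. Then $X_t\ge\eta th/2$ with probability at least $\eta/4$. Since $R$ is strictly decreasing, the steps with $th\in[r_0/2,r_0]$ contribute a regret bounded away from zero. This contradicts (i) and proves the claim.

Consequently, $\varphi=\tau_{e'}\circ\sigma_e$ satisfies
$$\varphi(g)-\varphi(s)=c(s,g)\,(g-s),\qquad c(s,g)>0,$$
for all $s\ne g$. Summing around a nondegenerate triangle shows that its three coefficients are equal. Since $d\ge2$, any two pairs of points are linked by a chain of such triangles. So $c$ is constant, which is (ii). $\square$
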